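# MEASURES OF DISPERSION IN SEVERAL DIMENSIONS: A CHARACTERIZATION OF THE COVARIANCE MATRIX AND THE PRICE OF ROBUSTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. On the line, the equivariance and order conditions of Bickel and Lehmann admit many measures of dispersion, some of them robust. In dimension $d\ge 2$ this freedom disappears. Suppose that a matrix-valued functional of centrally symmetric distributions is equivariant on elliptical distributions and does not decrease when the distribution becomes less peaked. Then it is a fixed multiple of the covariance matrix at all distributions with a continuous, compactly supported density that is positive at the center. No continuity of the functional is assumed. Under Wasserstein continuity the identity extends to all distributions in its domain with finite second moments.

The extent to which a robust functional must violate the order is found exactly. For affine equivariant, positive definite functionals with positive breakdown point at the normal distribution, the least possible worst-case violation is a factor $d$. If only contamination with small $p$th moment is to be resisted, $1\le p<2$, it is $d^{2/p-1}$. The latter value is attained by a multivariate $p$th power deviation.

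*Key words and phrases.* Dispersion, peakedness, scatter matrix, covariance matrix, breakdown point, $p$th power deviation, stable distribution, John ellipsoid.

## 1. Measures of multivariate dispersion

Bickel and Lehmann (1976) ask two things of a measure of dispersion. It should transform correctly under changes of scale, and it should respect the peakedness ordering of Birnbaum (1948). Quantiles of $|X|$, trimmed standard deviations and $p$th power deviations all qualify, and the choice among them rests on robustness and efficiency. We consider the same two requirements for the matrices which describe the dispersion of a random vector in $R^d$, $d\ge2$.

Apart from positive mixing variables, all random variables and vectors will be symmetric about the origin. Following Sherman (1955), call $Y$ *more dispersed* than $X$, and write $X\prec Y$, if

$$P(Y\in K)\le P(X\in K)\quad\text{for all closed convex }K=-K. \tag{1.1}$$

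For real variables this is Birnbaum's ordering. The following facts will be used freely.

(a) The ordering is preserved by linear maps and by mixing. In particular, $X\prec Y$ implies $u'X\prec u'Y$ for every $u$.

(b) If $X$ and $Y$ are spherically symmetric and $|Y|$ is stochastically larger than $|X|$, then $X\prec Y$.

(c) If the density of $S$ is a nonincreasing function of $|x|$, and $K$ is as in (1.1), then $P(S+ta\in K)$ is a nonincreasing function of $|t|$ for every vector $a$ (Anderson (1955)).

Let $\mathcal C_k$ be the class of symmetric distributions on $R^k$ with a continuous, compactly supported density that is positive at $0$, and put $\mathcal C=\mathcal C_d$. We use the same notation for a random vector and its distribution. Call a distribution *diffuse* if it is more dispersed than the uniform distribution on some ball about $0$. Members of $\mathcal C_k$, nonsingular normal and $t$-distributions, and finite mixtures of these are diffuse (Lemma 1).

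Let $\Sigma$ be a functional whose values are symmetric $d\times d$ matrices, defined on a family $\mathcal F\supset\mathcal C$ of symmetric distributions. It is *equivariant* if $\Sigma(AX)=A\Sigma(X)A'$ for all $X\in\mathcal C$ and all nonsingular $A$. For our first result it is enough that

$$\Sigma(AS)=A\Sigma(S)A'\quad\text{for spherically symmetric }S\in\mathcal C\text{ and nonsingular }A. \tag{1.2}$$

Taking $A$ orthogonal gives $\Sigma(S)=\gamma(S)I$ for a number $\gamma(S)$. Thus (1.2) says only that $\Sigma$ recovers the scatter parameter of an elliptical family, up to a factor depending on the family. It holds for the affine equivariant proposals of Maronna (1976), Rousseeuw (1985) and Davies (1987), and also for the pairwise construction of Gnanadesikan and Kettenring (1972).

The order condition is

$$\Sigma(X)\le\Sigma(Y)\quad\text{whenever }X\prec Y\text{ in }\mathcal F, \tag{1.3}$$

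where $M_1\le M_2$ means that $M_2-M_1$ is nonnegative definite.

**Theorem 1.** *Let $d\ge2$, and let $\Sigma$ satisfy (1.2) and (1.3). There is a constant $0\le c<\infty$ with the following properties.*

(i) *$\Sigma(X)=c\operatorname{Cov}(X)$ for every $X\in\mathcal C$.*

(ii) *If $c>0$, every diffuse $X\in\mathcal F$ has finite second moments and satisfies $\Sigma(X)\ge c\operatorname{Cov}(X)$.*

(iii) *$\Sigma(X)=c\operatorname{Cov}(X)$ at every $X\in\mathcal F$ with finite second moments at which $\Sigma$ is continuous in the Wasserstein metric $W_2$.*

Unless it vanishes on $\mathcal C$, such a functional is therefore at least as sensitive to gross errors as the covariance matrix. At the Tukey model $(1-\varepsilon)N(0,I)+\varepsilon N(0,\lambda^2I)$ its value is at least $c\varepsilon\lambda^2I$, and it cannot be defined at the multivariate Cauchy distribution. No requirement of efficiency is involved.

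Scalar measures of multivariate dispersion, and orderings for them, were studied by Oja (1983) and by Zuo and Serfling (2000). The results closest to Theorem 1 characterize the covariance matrix by algebraic identities. Dudley (2006) showed that a scatter statistic which is equivariant under singular as well as nonsingular affine maps is a multiple of the sample covariance matrix. Virta (2018, revised version), taking up a question of Nordhausen and Tyler (2015), showed that a scatter functional which is $W_2$-continuous at normal distributions is proportional to the covariance if it is additive over independent summands, or if it is equivariant under all affine maps between spaces of all dimensions. Theorem 1 assumes no identity outside the elliptical model. Its only other hypothesis is an inequality which robust functionals do satisfy when $d=1$.

The theorem is proved in Sections 2–5. In Sections 6 and 7 we determine how nearly a robust equivariant functional can satisfy (1.3).

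## 2. Comparison through linear combinations

From now on $K$ denotes a closed symmetric convex set, $B$ the unit ball, and $U$ a vector uniformly distributed on $B$. Put $\pi_K(s)=P(sU\in K)$, a nonincreasing function of $s$. Variables introduced separately are independent unless the contrary is said.

We need the theorem of John (1948): a symmetric convex body $K\subset R^k$ contains a unique ellipsoid $E$ of largest volume, which is centered at $0$ and satisfies $K\subset\sqrt k\,E$.

**Lemma 1.** *In $R^k$ there is a constant $C_k$ such that*

$$\pi_K(s)\le C_k\frac{\rho}{s}\,\pi_K(\rho)\quad\text{if }0<\rho\le s\text{ and }K\not\supset\rho B. \tag{2.1}$$

*A distribution is diffuse if its density lies below a bounded, integrable function which is nonincreasing in $|x|$.*

*Proof.* We may suppose that $K\subset sB$ and that $K$ has interior points. Let $a_1\le\dots\le a_k$ be the semiaxes of its John ellipsoid, so that $a_1<\rho$. Comparison with boxes shows that $\pi_K(t)$ equals $\prod_i\min(1,a_i/t)$ up to factors depending only on $k$. In passing from $t=\rho$ to $t=s$, the first term of the product is multiplied by $\rho/s$ and the others do not increase. This proves (2.1).

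For the second assertion, write the majorant as $\int 1_{sB}\,d\nu(s)$, where $\int\max(1,s^k)\,d\nu<\infty$. Since $s^k\pi_K(s)\le\max(1,s^k)\pi_K(1)$, the probability of $K$ is at most a constant times $\pi_K(1)$. If $\rho$ is small, (2.1) bounds it by $\pi_K(\rho)$ for all $K\not\supset\rho B$. For the remaining sets, $\pi_K(\rho)=1$. □

The next lemma converts comparisons of real variables into comparisons of vectors. Let $D_{\lambda,\beta}=\operatorname{diag}(\lambda,\beta,\dots,\beta)$.

**Lemma 2.** *Let $X,Y\in\mathcal C$, and suppose that $X_1\prec u'Y$ for all $u$ with $u_1=1$. If $0<\lambda<1$, then $D_{\lambda,\beta}X\prec Y$ for all sufficiently small $\beta>0$.*

*Proof.* Write points as $(s,y)$ with $y\in R^{d-1}$. Let $f$ be the density of $X$, let $\omega$ be its modulus of continuity, and put $H(t)=P(|X_1|\le t)$. Choose $0<a\le R$ and $m>0$ so that $|X|,|Y|\le R$, and $f\ge m$ on $\{|s|\le2a,\ |y|\le a\}$. The density of $X_1$ is then at least some $m_1>0$ on $[-2a,2a]$. Let $v_R$ be the volume of the ball of radius $R$ in dimension $d-1$. Fix $1<\mu<\min(2,1/\lambda)$, and take $\theta>0$ so small that, with $h=\theta R/\lambda$,

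$$\frac{1-\theta}{\lambda}\ge\mu,\qquad h\le(\mu-1)a,\qquad \mu v_R\,\omega(h)\le m_1(\mu-1). \tag{2.2}$$

It suffices to check (1.1) for sets $K\subset RB$ with interior points. Suppose that $K$ meets the first axis in $[-\ell,\ell]$. A supporting hyperplane at $\ell e_1$ gives a vector $u$ with $u_1=1$ and $K\subset\{|u'x|\le\ell\}$. Hence $P(Y\in K)\le H(\ell)$.

Let $L$ be the projection of $K$ on the last $d-1$ coordinates. If $(s_0,y_0)\in K$, the section of $K$ at $\theta y_0$ contains $\theta s_0+(1-\theta)[-\ell,\ell]$. So for each $y\in(\theta/\beta)L$ there is an interval $J_y$, of half-length $\mu\ell$ and with center in $[-h,h]$, such that $(\lambda s,\beta y)\in K$ for $s\in J_y$. Put $\rho=\beta R/\theta$.

Suppose first that $L\supset\rho B$, so that $J_y$ exists for all $|y|\le R$. If $\ell\ge a$, then $J_y\supset[-\ell,\ell]$, and $P(D_{\lambda,\beta}X\in K)\ge H(\ell)$. If $\ell<a$, shifting each $J_y$ to the origin and using (2.2) gives

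$$P(D_{\lambda,\beta}X\in K)\ge H(\mu\ell)-2\mu\ell\,v_R\,\omega(h)\ge H(\ell).$$

Suppose next that $L\not\supset\rho B$. Each $J_y$ contains an interval of half-length $\ell a/R$ which lies in $[-2a,2a]$. Integrating over $y\in(\theta/\beta)L\cap aB$, we get

$$P(D_{\lambda,\beta}X\in K)\ge b_1\ell\,\pi_L(\beta a/\theta)\ge b_1\ell\,\pi_L(\rho).$$

By symmetry and convexity, no chord of $K$ parallel to $e_1$ is longer than $2\ell$. Since $Y$ has a bounded density, (2.1) gives, for $\rho\le R$,

$$P(Y\in K)\le b_2\ell\,\pi_L(R)\le b_3\ell\rho\,\pi_L(\rho).$$

The positive constants $b_i$ depend on neither $K$ nor $\beta$. It remains to take $\beta$ so small that $b_3\rho\le b_1$. □

Until the end of Section 5, $\Sigma$ satisfies (1.2) and (1.3). Note that $\gamma(S)\ge0$, because $S\prec2S$.

**Lemma 3.** *Let $X,S\in\mathcal C$ with $S$ spherically symmetric, and let $v,w\ne0$. Then*

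$$v'X\prec S_1\quad\text{implies}\quad v'\Sigma(X)v\le\gamma(S), \tag{2.3}$$

$$S_1\prec u'X\text{ for all }u\text{ with }u'w=1\quad\text{implies}\quad\gamma(S)\,ww'\le\Sigma(X). \tag{2.4}$$

*Proof.* For (2.3), let $A$ be nonsingular with first row $v'$. Since $u'S$ is distributed as $|u|S_1$, Lemma 2 applies to $AX$ and $S$. It gives $X\prec A^{-1}D_{\lambda,\beta}^{-1}S$, and hence $v'\Sigma(X)v\le\gamma(S)/\lambda^2$.

For (2.4), let $A$ be nonsingular with first column $w$. Lemma 2 applies to $S$ and $A^{-1}X$. It gives $AD_{\lambda,\beta}S\prec X$, and hence $\lambda^2\gamma(S)ww'\le\Sigma(X)$. In both cases let $\lambda\uparrow1$. □

As $\Sigma$ is not assumed continuous, all our approximations must respect the ordering. Two are needed.

**Lemma 4.** *Let $X$ be diffuse in $R^k$ and let $0<\eta<1$. The following holds for all small $\delta>0$. Let $Q$ be an odd function of $X$ which lies within distance $\delta$ of the segment joining $0$ to $(1-\eta)X$. Let $Q^\circ$ be obtained by replacing $Q$ by $0$ with probability $\eta$, independently of $X$. Let $S$ have a density which is nonincreasing in $|x|$ and vanishes outside $\delta B$. Then $Q^\circ+S\prec X$.*

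*Proof.* By (2.1) there is a $\rho>0$ such that $P(X\in K)\le\eta\,\pi_K(\rho)$ whenever $K\not\supset\rho B$. Take $\delta\le\eta\rho/2$. Since $S$ is a mixture of uniform distributions on balls of radius at most $\rho$, such sets satisfy

$$P(Q^\circ+S\in K)\ge\eta P(S\in K)\ge\eta\,\pi_K(\rho)\ge P(X\in K).$$

If $K\supset\rho B$, then $X\in K$ implies $Q^\circ+S\in(1-\eta)K+2\delta B\subset K$. □

**Lemma 5.** *Let the real variable $Z$ have a continuous, everywhere positive density. Let $T\prec Z$ be bounded, and let $\lambda>1$. There is a $k>1$ such that $T\prec\lambda Z^*$ for every $Z^*$ whose distribution, as a measure, is at most $k$ times that of $Z$.*

*Proof.* If $|T|\le R$, let $k$ be the infimum of $P(|Z|\le t)/P(\lambda|Z|\le t)$ over $0<t\le R$. The ratio is continuous, exceeds $1$, and tends to $\lambda$ at $0$. So $k>1$, and $P(\lambda|Z^*|\le t)\le P(|T|\le t)$ for $t\le R$. For $t>R$ the right side is $1$. □

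## 3. A lower bound near the normal distribution

Let $N$ be a standard normal variable with density $\varphi$. For $r=1,2,\dots$, let $W^r$ have density

$$k_r(2\pi)^{-d/2}e^{-|x|^2/2}(1-|x|/r)_+ ,$$

where the normalizing constants $k_r$ decrease to $1$. The radii have monotone likelihood ratio, so $W^r\prec W^{r+1}$ and $W_1^r\prec N$. Hence $c_r=\gamma(W^r)$ is nondecreasing, and we define

$$c=\lim_{r\to\infty}c_r. \tag{3.1}$$

Let $g_r$ be the density of $W_1^r$. Integrating out the other coordinates shows that $g_r(t)/\varphi(t)$ is nonincreasing in $|t|$, that $g_r\le k_r\varphi$, and that

$$|g_r(t)-\varphi(t)|\le\Big(k_r-1+\frac{|t|+\sqrt d}{r}\Big)\varphi(t). \tag{3.2}$$

Second moments enter the argument through the following lemma.

**Lemma 6.** *Fix $r$ and put $T=W_1^r$. If $Z$ is bounded and $0<\sigma^2<EZ^2$, there is an $a_0>0$ such that $(1+\sigma^2a^2)^{1/2}T\prec T+aZ$ for $0\le a\le a_0$.*

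*Proof.* Put $g=g_r$, $H(t)=P(|T|\le t)$ and $\lambda=1+\sigma^2a^2/2$. It is enough to show that $P(|T+aZ|\le y)\le H(t)$ for $0<t<r$ and $y=\lambda t$. We have

$$H(y)-H(t)\le\sigma^2a^2\,t\,g(t), \tag{3.3}$$

$$H(y)-P(|T+aZ|\le y)=E\int_0^{a|Z|}[g(y-h)-g(y+h)]\,dh. \tag{3.4}$$

By the monotonicity of $g/\varphi$, the integrand is at least $g(y-h)(1-e^{-2th})\ge0$. If $h\ge(\lambda-1)r$, then $-h\le y-h\le t$, so that $g(y-h)\ge g(t)g(h)/g(0)$. On this part of the range the integrand is therefore at least $(1-o(1))\,2th\,g(t)$ as $a\to0$, uniformly in $t$ and $h$. Thus (3.4) is at least

$$(1-o(1))\,t\,g(t)\,[a^2EZ^2-(\lambda-1)^2r^2].$$

For small $a$ this exceeds the right side of (3.3) for all $0<t<r$. □

**Lemma 7.** *Let $Z$ be bounded with $P(Z=0)>0$, let $e$ be a unit vector, and let $\varepsilon>0$. Then*

$$e'\,\Sigma(Ze+\varepsilon W^r)\,e\ge c_r\,EZ^2. \tag{3.5}$$

*Furthermore $c<\infty$, and*

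$$\gamma(S)\ge c\,ES_1^2\quad\text{for every spherically symmetric }S\in\mathcal C. \tag{3.6}$$

*Proof.* For (3.5) we may assume $EZ^2>0$. Put $S=\varepsilon W^r$ and $X=Ze+S\in\mathcal C$. Take $0<\sigma^2<EZ^2/\varepsilon^2$, and let $a_0$ be given by Lemma 6 for $Z/\varepsilon$. Let $f$ be a unit vector orthogonal to $e$, and put $w=f+se$ with $s\ne0$ small.

Suppose that $u'w=1$, and put $a=|u'e|/|u|$. Then $u'X$ is distributed as $|u|(S_1+aZ)$, and

$$1\le|u|(1+|s|a)\le|u|(1+\sigma^2a^2)^{1/2}(1+s^2/\sigma^2)^{1/2}.$$

If $a\le a_0$, Lemma 6 now gives

$$(1+s^2/\sigma^2)^{-1/2}S_1\prec u'X. \tag{3.7}$$

If $a>a_0$, Lemma 6 and (c) show that $u'X$ is more dispersed than $(1+|s|)^{-1}(1+\sigma^2a_0^2)^{1/2}S_1$. So (3.7) holds in this case too when $s$ is small.

Apply (2.4), and evaluate both quadratic forms at $v=f+(s/\sigma^2)e$. This gives $v'\Sigma(X)v\ge\gamma(S)(1+s^2/\sigma^2)$. Averaging over $s$ and $-s$, we obtain

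$$f'\Sigma(X)f+\frac{s^2}{\sigma^4}\,e'\Sigma(X)e\ge\gamma(S)\Big(1+\frac{s^2}{\sigma^2}\Big).$$

By (2.3), $f'\Sigma(X)f\le\gamma(S)$. Hence $e'\Sigma(X)e\ge\sigma^2\gamma(S)=\sigma^2\varepsilon^2c_r$, and (3.5) follows.

To see that $c$ is finite, take $Z$ uniform on $\{-1,0,1\}$ and $\varepsilon=1/r$. Then $|e'X|\le2$, and by the unimodality of $g_r$ we have $P(|e'X|\le t)\ge t/6$ for $t\le2$. So $e'X\prec LW_1^1$ for a constant $L$ not depending on $r$. By (2.3) and (3.5), $\frac23c_r\le L^2c_1$.

Finally, let $S\in\mathcal C$ be any spherically symmetric vector. Lemma 4, applied to $S_1$ with $Q=(1-\eta)S_1$, gives $Q^\circ+\varepsilon W_1^r\prec S_1$ for small $\varepsilon$. By (2.3) and (3.5), $\gamma(S)\ge c_r(1-\eta)^3ES_1^2$. Let $r\to\infty$ and $\eta\to0$. □

## 4. The upper bound

We show here that $\Sigma\le c\operatorname{Cov}$ throughout $\mathcal C$. The first step treats scale mixtures of normal distributions.

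**Lemma 8.** *Let $V$ take its values in a compact subset of $(0,\infty)$. If $X\in\mathcal C$ and $v'X\prec\sqrt V\,N$, then $v'\Sigma(X)v\le c\,EV$.*

*Proof.* Fix $r$ and write $W=W^r$. We first prove

$$\gamma(\sqrt V\,W)\le c_r\,EV. \tag{4.1}$$

Suppose that $V$ is drawn at random from a list of $2^j$ numbers, $j\ge1$. Arrange the list in pairs, let $V^*$ be the partner of $V$, and put

$$Y=(\sqrt V\,W_1,\ \sqrt{V^*}\,W_2,\ W_3,\dots,W_d),\qquad \bar V=(V+V^*)/2.$$

The variable $u'Y$ is distributed as $(Vu_1^2+V^*u_2^2+u_3^2+\dots+u_d^2)^{1/2}W_1$. Hence (2.4), with $w=e_1$ and $w=e_2$, shows that $\Sigma_{11}(Y)$ and $\Sigma_{22}(Y)$ are at least $\gamma(\sqrt V\,W)$. Also (2.3), with $v=(e_1\pm e_2)/\sqrt2$, shows that their sum is at most $2\gamma(\sqrt{\bar V}\,W)$.

Replacing $V$ by $\bar V$ thus does not decrease the left side of (4.1). After $j$ such steps $V$ has become the constant $EV$, which proves (4.1) in this case. A general $V$ is stochastically smaller than variables of this kind with means arbitrarily close to $EV$, so (4.1) holds in general.

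By Lemma 5, for any $\lambda>1$ we have $v'X\prec\lambda\sqrt V\,W_1^r$ when $r$ is large. The result follows from (2.3) and (4.1). □

Adding independent noise to a variable which is not unimodal can move probability toward the origin. The next lemma prevents this by spreading the noise over many orders of magnitude.

**Lemma 9.** *Let $X\in\mathcal C$. There are independent variables $Z\in\mathcal C_1$ and $\xi$, with $\xi\ge1$ bounded and $EZ^2$ as close as desired to $EX_1^2$, such that $X_1\prec Z+\xi T$ for every $T$ independent of $(Z,\xi)$.*

*Proof.* Choose $R$ and $m>0$ so that $|X_1|\le R$ and $H(t)=P(|X_1|\le t)\ge mt$ on $[0,R]$. Fix $0<\eta<1$, and let the positive variable $\zeta$ have a continuous density supported by $[\eta,2\eta]$. Let $Z_0$ be symmetric, with $|Z_0|$ equal to $|X_1|+\zeta$ with probability $1-\eta$ and to $R+\zeta$ otherwise. Then

$$P(|Z_0|<t+\eta)\le(1-\eta)H(t),\qquad 0\le t\le R.$$

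Let $\log\xi$ be uniform on $[0,M]$. If $|z|\ge t+\eta$, conditioning on $T$ gives

$$P(|z+\xi T|\le t)\le\frac1M\log\frac{|z|+t}{|z|-t}\le\frac{2t}{M\eta}.$$

With $M=4/(m\eta^2)$, it follows that $P(|Z_0+\xi T|\le t)\le H(t)-\eta mt/2$ on $[0,R]$.

Obtain $Z$ from $Z_0$ by mixing in the density $(1-|z|)_+$ with weight $\min(\eta,\eta m/4)$. This raises the last probability by at most $\eta mt/2$ and puts $Z$ in $\mathcal C_1$. Finally, $EZ^2\to EX_1^2$ as $\eta\to0$. □

**Lemma 10.** *$\Sigma(X)\le c\operatorname{Cov}(X)$ for every $X\in\mathcal C$.*

The proof uses independent noise to turn a comparison of moments into a stochastic comparison. This idea appears, for other orderings, in Pomatto, Strack and Tamuz (2020).

*Proof.* The hypotheses and the constant $c$ are unaffected by an orthogonal change of coordinates, so it suffices to bound $\Sigma_{11}(X)$. Take $Z$ and $\xi$ from Lemma 9, put $s^2=EZ^2$, and fix $0<\lambda<1$. By Lemma 2, for each $r$ there is a $\beta>0$ such that

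$$X\prec Y=(Z/\lambda,\ \xi W_2^r/\beta,\dots,\ \xi W_d^r/\beta).$$

If $u_2=\beta$, then $\xi W_1^r\prec u'Y$ by (c). Hence (2.4) and (3.6) give $\beta^2\Sigma_{22}(Y)\ge c\,E\xi^2\,E(W_1^r)^2$.

For $0<\varepsilon\le1$ and $v=\varepsilon\lambda e_1\pm\beta e_2$, the variable $v'Y$ is distributed as $T=\varepsilon Z+\xi W_1^r$. Apply Lemma 8, average over the two signs, and use $\Sigma_{11}(X)\le\Sigma_{11}(Y)$. We find that

$$\varepsilon^2\lambda^2\,\Sigma_{11}(X)+c\,E\xi^2\,E(W_1^r)^2\le c\,EV \tag{4.2}$$

for every $V$ as in Lemma 8 with $T\prec\sqrt V\,N$.

To construct $V$, put $V_0=\xi^2+\varepsilon^2s^2$ and $b=3\sup\xi+s$, and write $\varphi_b$ for the density of $bN$. Given $\xi$, both $\varepsilon Z+\xi N$ and $\sqrt{V_0}\,N$ have densities of the form

$$\varphi_\xi(x)+\tfrac12\varepsilon^2s^2\varphi_\xi''(x)+O(\varepsilon^4)\,\varphi_b(x),$$

uniformly in $x$ and $\xi$. For the first this is Taylor's formula, $Z$ being bounded and symmetric. For the second it is Taylor's formula in the variance, together with the heat equation. In view of (3.2), the densities of $T$ and $\sqrt{V_0}\,N$ differ by at most $\delta\varphi_b$, where $\delta=C\varepsilon^4+\delta_r$. Here $C$ is free of $\varepsilon$ and $r$, and $\delta_r\to0$ as $r\to\infty$.

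Let $H_0$ and $H_b$ be the distribution functions of $\sqrt{V_0}\,|N|$ and $b|N|$, so that $H_0\ge H_b$. Inspection at $0$ and $\infty$ shows that $\min(H_b,1-H_b)\le C_0(H_b-H_{2b})$ for an absolute constant $C_0$. Therefore

$$P(|T|\le t)\ge H_0(t)-\delta\min\{H_b(t),1-H_b(t)\}\ge(1-C_0\delta)H_0(t)+C_0\delta\,H_{2b}(t).$$

When $C_0\delta<1$, we may thus take $V=V_0$ with probability $1-C_0\delta$ and $V=4b^2$ otherwise. Then $EV\le E\xi^2+\varepsilon^2s^2+4b^2C_0\delta$.

Insert this in (4.2) and let $r\to\infty$. The terms $c\,E\xi^2$ cancel. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\lambda^2\Sigma_{11}(X)\le cs^2$. Now let $\lambda\to1$ and $s^2\to EX_1^2$. □

## 5. Uniqueness of the covariance matrix

Lemmas 7 and 10 give matching bounds for distributions concentrated near a line. We now pass from one line to many. The step rests on a rigidity of the matrix ordering, of the kind underlying the anti-lattice theorem of Kadison (1951).

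*Proof of Theorem 1.* Let $X\in\mathcal F$ be diffuse. Fix $0<\eta<1$ and $R>0$, and take $\delta$ as in Lemma 4. Choose an odd function $Q$ of $X$, with finitely many values, which lies within $\delta$ of $(1-\eta)X1_{\{|X|\le R\}}$. Denote its nonzero values by $\pm a_1,\dots,\pm a_n$. Since $d\ge2$, we can arrange that no two of the $a_i$ are parallel.

Put $p_i=P(Q^\circ=\pm a_i)$. For $J\subset\{1,\dots,n\}$, let $Q_J$ be obtained from $Q^\circ$ by replacing the values $\pm a_i$, $i\notin J$, by $0$. Put $S^r=W^r/r^2$, so that $|S^r|\le1/r$. Each $Q_J+S^r$ belongs to $\mathcal C$, and by (c) and Lemma 10,

$$0\le\Sigma(S^r)\le\Sigma(Q_J+S^r)\le c\operatorname{Cov}(Q_J)+c\,r^{-2}I.$$

Along a subsequence, $\Sigma(Q_J+S^r)$ therefore tends to a limit $\Sigma_J$ for every $J$. Put $\Delta_J=c\operatorname{Cov}(Q_J)-\Sigma_J$. Then $\Delta_\emptyset=0$. For $i\in J$, (c) gives $Q_{J\setminus\{i\}}+S^r\prec Q_J+S^r$, and hence

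$$0\le\Delta_J\le\Delta_{J\setminus\{i\}}+c\,p_i\,a_ia_i'. \tag{5.1}$$

We show by induction on the size of $J$ that $\Delta_J=0$. If $\Delta_{J\setminus\{i\}}=0$, then (5.1) forces $\Delta_J$ to be a nonnegative multiple of $a_ia_i'$. When $J=\{i\}$, (3.5) gives $a_i'\Delta_Ja_i\le0$, so the multiple is zero. When $J$ contains two indices $i$ and $j$, the matrix $\Delta_J$ is a multiple of both $a_ia_i'$ and $a_ja_j'$, and is again zero.

By Lemma 4, $Q^\circ+S^r\prec X$ for large $r$. Taking $J=\{1,\dots,n\}$, we conclude that $\Sigma(X)\ge c\operatorname{Cov}(Q^\circ)$. As $\delta\to0$ this becomes

$$\Sigma(X)\ge c\,(1-\eta)^3E\big[XX'1_{\{|X|\le R\}}\big].$$

Letting $\eta\to0$ and $R\to\infty$ proves (ii) and, together with Lemma 10, also (i).

For (iii), observe that $\mathcal C$ is $W_2$-dense among symmetric distributions with finite second moments: truncate, add a small atom at $0$, and convolve with $S^r$. The covariance matrix is $W_2$-continuous, so (iii) follows from (i). □

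**Remark 1.** Some condition such as that in (iii) is needed outside $\mathcal C$. The functional equal to $\operatorname{Cov}(X)$ for bounded $X$ and to $2\operatorname{Cov}(X)$ otherwise satisfies (1.2) and (1.3). Virta (2018) uses a similar example in his setting.

**Remark 2.** For an equivariant functional on $\mathcal C$, (1.3) follows from the monotonicity of the trace alone, or of the largest eigenvalue alone. To see this, apply that monotonicity to $AX\prec AY$ and let $A\to e_1v'$. The determinant behaves differently. The least volume of a centered ellipsoid of probability $\frac12$ resists gross errors, and by (1.1) it is monotone.

**Remark 3.** The restriction to a known center of symmetry only weakens the hypotheses. A functional defined for general distributions, with any method of centering, is subject to Theorem 1 through its restriction to distributions symmetric about $0$.

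## 6. The distortion of a robust functional

Since a robust functional cannot satisfy (1.3), one may hope to satisfy it approximately. Let $\Sigma$ now be positive definite on $\mathcal F\supset\mathcal C$, and define its *distortion* by

$$\kappa(\Sigma)=\inf\{k:\ \Sigma(X)\le k\,\Sigma(Y)\text{ whenever }X\prec Y\text{ in }\mathcal F\}. \tag{6.1}$$

Condition (1.3) is the statement $\kappa(\Sigma)=1$.

For $0\le p<2$, call $\Sigma$ *$p$-resistant* at $F_0$ if, for some $0<\varepsilon_0<1$, it is defined and bounded on the set of distributions

$$(1-\varepsilon)F_0+\varepsilon G,\qquad G\in\mathcal C,\quad 0<\varepsilon\int(1+|x|^p)\,dG\le\varepsilon_0. \tag{6.2}$$

A functional with positive breakdown point at $F_0$ is $0$-resistant there. So is one which is weakly continuous at $F_0$ and defined on these mixtures. The requirement becomes weaker as $p$ increases.

**Theorem 2.** *Let $\Sigma$ be equivariant and positive definite, and let it be $p$-resistant at some diffuse $F_0$. Then*

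$$\kappa(\Sigma)\ge\kappa_p=\begin{cases}d,&0\le p\le1,\\ d^{2/p-1},&1\le p<2.\end{cases} \tag{6.3}$$

The bounds are attained (Theorem 3). Some values are shown in Table 6.1.

| | $d=2$ | $d=5$ | $d=10$ | $d=100$ |
|---|---|---|---|---|
| $p\le1$ | 2 | 5 | 10 | 100 |
| $p=1.5$ | 1.26 | 1.71 | 2.15 | 4.64 |
| $p=1.8$ | 1.08 | 1.20 | 1.29 | 1.67 |

Table 6.1. Least distortion of an equivariant $p$-resistant functional.

The factor $d$ has a simple source. At a vector of independent standard Cauchy variables, symmetry forces a scatter matrix to be a multiple of $I$. It then assigns to the average of the coordinates $1/d$ times the variance it assigns to one of them, although the two have the same distribution. Lemma 2 turns this into a violation of (1.3).

*Proof.* Assume that $\kappa=\kappa(\Sigma)$ is finite. For $X,Y\in\mathcal C$ and $w\neq0$,

$$X_1\prec u'Y\text{ for all }u\text{ with }u'w=1\quad\text{implies}\quad\Sigma_{11}(X)\,ww'\le\kappa\,\Sigma(Y). \tag{6.4}$$

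Indeed, if $A$ is nonsingular with first column $w$, Lemma 2 gives $AD_{\lambda,\beta}X\prec Y$. Use equivariance, and let first $\beta\to0$ and then $\lambda\to1$.

Choose $1\le\alpha<2$ with $\alpha>p$, and let $Z$ have characteristic function $e^{-|t|^\alpha}$. Its density $q$ is bounded, continuous and positive, and $t^\alpha P(|Z|>t)$ has a finite positive limit (see Feller (1971)). Let $X^n\in\mathcal C$ have independent coordinates with density proportional to $q(x)(1-|x|/n)_+$. Then $X_1^n\prec Z$. Invariance under permutations and sign changes gives $\Sigma(X^n)=s_nI$ with $s_n>0$.

For all $u\ne0$, the distribution of $u'X^n/\|u\|_\alpha$ is at most $1+o(1)$ times that of $Z$, where the factor does not depend on $u$. Put $w=d^{1/\alpha-1}(1,\dots,1)'$. By Hölder's inequality, $u'w=1$ implies $\|u\|_\alpha\ge1$. Hence, by Lemma 5, if $T\prec Z$ is bounded and $\lambda>1$, then for all large $n$

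$$T\prec\lambda\,u'X^n\quad\text{whenever }u'w=1. \tag{6.5}$$

Take $T=X_1^r$. Since $|w|^2=d^{2/\alpha-1}$, (6.4) gives

$$d^{2/\alpha-1}s_r\le\kappa\sup_n s_n\quad\text{for every }r. \tag{6.6}$$

It remains to show that the $s_n$ are bounded. As $p<\alpha$, the moments $E|X^n|^p$ are bounded. So there is a single $\varepsilon>0$ for which the distribution of every $X^n$ can serve as $G$ in (6.2). Since $F_0$ is diffuse, it is more dispersed than some spherically symmetric $S\in\mathcal C$. Let $Y^n\in\mathcal C$ be the mixture of $S$ and $X^n$ with weights $1-\varepsilon$ and $\varepsilon$. By (6.1) and resistance, the matrices $\Sigma(Y^n)$ are bounded.

Let $Z^\circ$ be the mixture of $S_1$ and $Z$ with the same weights. The ratio of the quantile functions of $|Z|$ and $|Z^\circ|$ is continuous on $(0,1)$ and has finite limits at both ends. Thus $Z\prec LZ^\circ$ for some constant $L$.

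If $u_1=1$, then $u'Y^n$ is more dispersed than the corresponding mixture of $S_1$ and $u'X^n/\|u\|_\alpha$. The distribution of that mixture is at most $1+o(1)$ times that of $Z^\circ$. By Lemma 5, if $T\prec Z$ is bounded, then for all large $n$

$$T\prec2L\,u'Y^n\quad\text{whenever }u_1=1. \tag{6.7}$$

With $T=X_1^r$, (6.4) yields $s_r\le4L^2\kappa\sup_n\Sigma_{11}(Y^n)$.

We may now take the supremum over $r$ in (6.6), and find $\kappa\ge d^{2/\alpha-1}$. If $p<1$, take $\alpha=1$. Otherwise let $\alpha\downarrow p$. □

**Remark 4.** When $F_0\in\mathcal C$, the theorem can be applied with $\mathcal F=\mathcal C$. Let $\Sigma$ be equivariant and positive definite, with positive breakdown point at such an $F_0$, and let $k<d$. By the argument of Remark 2, there are $X\prec Y$, both with continuous, compactly supported densities, for which $\operatorname{tr}\Sigma(X)>k\operatorname{tr}\Sigma(Y)$.

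**Remark 5.** If equivariance is weakened to (1.2) in Theorem 2, one still has $\kappa\ge\kappa_p^{1/2}$. In that case Lemma 3 holds with a factor $\kappa$ on the right of each conclusion. Take the spherically symmetric stable density with marginal $Z$, multiply it by $(1-|x|/r)_+$ and renormalize, and call the result $S^r$. By (6.7) with $T=S^r_1$, the number $\gamma=\sup_r\gamma(S^r)$ is finite. By Lemma 5 and (2.3), the diagonal entries of $\Sigma(X^n)$ are at most $\kappa\gamma$.

By (6.5) and (2.4), $\gamma(S^r)ww'\le\kappa\lambda^2\Sigma(X^n)$ for large $n$, whatever signs are given to the coordinates of $w$. Evaluating at $w/|w|$ and averaging over the signs gives $\gamma(S^r)\,d^{2/\alpha-1}\le\kappa^2\lambda^2\gamma$, and the assertion follows. We do not know whether this weaker bound is sharp.

## 7. The pth power deviations and a median ellipsoid

Let $X$ have a density and a finite $p$th moment, $1\le p<2$. Define $\Sigma_p(X)$ as the positive definite solution $M$ of

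$$M=E\big[(X'M^{-1}X)^{p/2-1}XX'\big]. \tag{7.1}$$

For $d=1$ this is $(E|X|^p)^{2/p}$, the square of the $p$th power deviation. In general (7.1) is an equation of the type studied by Maronna (1976). It also defines the ellipsoid of Lewis (1978), to whom the inequalities (7.3) below are due.

For any $X$ with a density, let $m_X(u)$ be the smallest median of $|u'X|$, and put

$$K_X=\{x:\ |u'x|\le m_X(u)\text{ for all }u\}. \tag{7.2}$$

Define $\Sigma_0(X)$ by requiring $E_X=\{x:x'\Sigma_0(X)^{-1}x\le1\}$ to be the John ellipsoid of $K_X$. This functional is related to the projection estimates of Maronna, Stahel and Yohai (1992).

**Theorem 3.** *On the families of symmetric distributions just described, $\Sigma_p$ and $\Sigma_0$ are well defined, positive definite and equivariant.*

(i) *For $1\le p<2$, $\Sigma_p$ is $p$-resistant at every member of its domain, and $\kappa(\Sigma_p)=d^{2/p-1}$.*

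(ii) *At every member of its domain, $\Sigma_0$ and its inverse remain bounded under contamination of at most any fixed proportion below $\frac12$, and $\kappa(\Sigma_0)=d$.*

*Proof of (i).* For existence we use the contraction argument of Cohen and Peng (2015). As a function of $M$, the right side of (7.1) is positive definite, order preserving and homogeneous of degree $1-p/2$. It is therefore a strict contraction for the complete metric

$$\inf\{t\ge0:\ e^{-t}M_1\le M_2\le e^tM_1\}$$

on the positive definite matrices. So (7.1) has exactly one solution, and uniqueness implies equivariance.

We claim that

$$v'\Sigma_p(X)v\le(E|v'X|^p)^{2/p}\le d^{2/p-1}\,v'\Sigma_p(X)v. \tag{7.3}$$

By equivariance we may assume $\Sigma_p(X)=I$ and $|v|=1$. Then $E[|X|^{p-2}(v'X)^2]=1$, and taking traces in (7.1) gives $E|X|^p=d$. The left inequality follows from $|v'X|\le|X|$. The right one follows from Hölder's inequality:

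$$E|v'X|^p\le\big(E[|X|^{p-2}(v'X)^2]\big)^{p/2}(E|X|^p)^{1-p/2}.$$

The left inequality in (7.3) shows that $\Sigma_p$ is $p$-resistant. The middle term is monotone under (1.1), so $\kappa(\Sigma_p)\le d^{2/p-1}$. Theorem 2 gives equality.

*Proof of (ii).* Since $X$ has a density, $\sup_{|u|=1}P(|u'X|\le t)\to0$ as $t\to0$. Hence each quantile of $|u'X|$ of order in $(0,1)$ is bounded away from $0$ and $\infty$, uniformly over unit vectors $u$.

After contamination of proportion at most $\varepsilon<\frac12$, the median of $|u'X|$ lies between the original quantiles of orders $(\frac12-\varepsilon)/(1-\varepsilon)$ and $1/(2-2\varepsilon)$. So the set (7.2) stays between two fixed balls, and by John's theorem the same is true of its ellipsoid. Equivariance follows from $K_{AX}=AK_X$ and the uniqueness of the ellipsoid.

If $X\prec Y$, then $m_X\le m_Y$, and

$$E_X\subset K_X\subset K_Y\subset\sqrt d\,E_Y.$$

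Thus $\Sigma_0(X)\le d\,\Sigma_0(Y)$, and Theorem 2 again gives equality. □

**Remark 6.** The upper bounds on the distortion use only that $u'X\prec u'Y$ for all $u$. Theorems 1–3 therefore hold, with the same constants, if this weaker relation replaces (1.1) in (1.3) and (6.1).
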